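\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{algpseudocode}

\newcommand{\vars}{{\tt vars}}
\newcommand{\conf}{{\tt conf}}
\newcommand{\mix}[3]{#1\langle #2\rangle #3}

\begin{document}

\title{Polynomial Time Delta-Decomposition for Every Substitution-Closed Class of DNFs with Tractable Tautology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A $\Delta$-decomposition writes a DNF as a conjunction of DNFs whose common variables lie in a set $\Delta$. Ponomaryov showed that the finest $\Delta$-decomposition of a positive DNF is computable in polynomial time. We remove the positivity assumption: on a class of DNFs closed under substitution of constants, the problem is solvable in polynomial time if and only if tautology testing is. This covers Horn DNFs, 2-DNFs and orthogonal DNFs. On every such tractable class, one hypergraph, computable in polynomial time, gives the finest decompositions for all sets $\Delta$ at once. We also study the problem of minimizing $|\Delta|$. It is polynomial for positive DNFs and 2-DNFs, while its decision version is NP-complete for Horn DNFs and $\Theta_2^p$-complete for arbitrary DNFs.
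\end{abstract}

\section{Introduction}

Splitting a boolean function into a conjunction of functions with few common variables is a basic step in logic synthesis, and the same operation underlies the lossless decomposition of relations in databases. A DNF is called $\Delta$-decomposable if it is a conjunction of at least two components that share only variables from $\Delta$ and divide the other variables among themselves. For example, the following Horn DNF is $\{d\}$-decomposable:
\[
x\bar y a d \vee x\bar y b \vee \bar x y a d \vee \bar x y b d \ \equiv\ (x\bar y \vee \bar x y d)\,(ad\vee b).
\]
For each $\Delta$ there is a unique finest way to divide the variables, and the problem is to compute it.

Emelyanov and Ponomaryov \cite{EP15} solved this problem in polynomial time for positive DNFs and full DNFs when $\Delta=\varnothing$. They reduced it to factorization of multilinear polynomials, which takes cubic time \cite{SV10,EP15}. Ponomaryov \cite[Theorem 3]{Pon18} then proved that positive DNFs are tractable for every given $\Delta$, using a quadratic number of factorizations. The later paper \cite{EP20} treats CNF, DNF, full DNF and algebraic normal form. For unrestricted DNFs the problem is intractable already for $\Delta=\varnothing$ \cite{EP15,EP20}. To our knowledge, the boundary between the tractable and the intractable classes has not been determined, and no polynomial algorithm has been given for Horn DNFs. In logic synthesis, general functions are decomposed with SAT solvers \cite{LJH08}, and optimal variable partitions are sought with QBF solvers \cite{CJM11}.

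A second route to the positive case goes through dualization. Boros, Gurvich and Hammer \cite{BGH98} showed that the co-occurrence graph of the dual of a positive DNF is computable in polynomial time. For $m$ terms and $n$ variables, time $O(m^3n^3)$ suffices \cite{BGMU23}. The connected components that remain after deleting $\Delta$ from this graph form the finest partition (Remark \ref{Rem:Dual} below).

Both routes depend on positivity. The first uses the uniqueness of the irredundant positive DNF. The second cannot work even for the Horn DNF
\begin{equation}\label{Eq:Triple}
u\bar v\vee \bar u v z .
\end{equation}
Here $z$ can be separated from $v$ when $\Delta=\{u\}$, and from $u$ when $\Delta=\{v\}$. In a graph describing all decompositions, $z$ would therefore be isolated. Yet (\ref{Eq:Triple}) is not $\varnothing$-decomposable.

In this paper we extend the theorem of \cite{Pon18} beyond positive DNFs. The starting point is that every failure of decomposability can be seen in a subcube with at most three true points (Section \ref{Sect:Critical}). From this we obtain an algorithm that finds the finest $\Delta$-decomposition of \emph{any} DNF with $m$ terms, $n$ variables and width $k$ by $O((m^2+n)\log 2k)$ tautology tests, with counterexamples, on substitution instances of the input (Theorem \ref{Thm:Algorithm}). For positive DNFs, Horn DNFs and 2-DNFs of size $\ell$, it runs in time $O((m^2+n)\ell\log 2k)$. Under the $\forall\forall\exists$-OV hypothesis of \cite{BC18}, time $m^{3-\varepsilon}n^{O(1)}$ is impossible even for positive DNFs.

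We then show that every DNF has a hypergraph of polynomial size that describes its finest partitions for all sets $\Delta$ simultaneously (Theorem \ref{Thm:Hypergraph}). This yields the main result, Theorem \ref{Thm:Main}: \emph{on a class of DNFs closed under substitution, $\Delta$-decomposition is tractable exactly when tautology testing is, and then the whole hypergraph is computable in polynomial time.} Finally, we drop the assumption that $\Delta$ is given. A smallest $\Delta$ can be found in polynomial time for positive DNFs and 2-DNFs. The corresponding decision problem is NP-complete for Horn DNFs, and for arbitrary DNFs it is complete for $\Theta_2^p={\rm P}^{{\rm NP}[\log]}$ (Theorem \ref{Thm:Min}).

\section{Preliminaries}\label{Sect:Prelim}

A \emph{term} is a consistent set of literals, read as their conjunction, and a \emph{DNF} is a disjunction of terms. The empty term is $1$ and the empty DNF is $0$. For the DNF $\varphi$ under consideration, $V=\vars(\varphi)$ is its set of variables, $n=|V|$, and $m$ is its number of terms. The \emph{width} $k$ is the largest number of literals in a term, and the \emph{size} $\ell$ is $m$ plus the number of occurrences of literals. Running times refer to the word RAM.

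By $\conf(s,t)$ we denote the set of variables occurring with opposite signs in terms $s$ and $t$. The terms \emph{conflict} if this set is nonempty. A DNF is \emph{positive} if it has no negative literals, \emph{Horn} if each term has at most one, a \emph{2-DNF} if $k\leqslant 2$, and \emph{orthogonal} if every two of its terms conflict.

A \emph{point} is an element of $\{0,1\}^V$, which we also regard as a term containing all variables. It is \emph{true} or \emph{false} according to the value of $\varphi$. The point $p^x$ is $p$ with the variable $x$ flipped. For $X\subseteq V$, the point $\mix pXq$ agrees with $p$ on $X$ and with $q$ elsewhere.

For a term $h$, the \emph{substitution} $\varphi[h]$ results from deleting the terms that conflict with $h$ and erasing the literals of $h$ from the others. Thus $h$ implies $\varphi$ iff $\varphi[h]$ is a tautology. A class of DNFs is \emph{closed under substitution} if with $\varphi$ it contains every $\varphi[h]$. For $U\subseteq V$, the term $t|_U$ consists of the literals of $t$ over $U$, and the \emph{projection} $\varphi|_U$ is the disjunction of $t|_U$ over the terms $t$ of $\varphi$. A point satisfies $\varphi|_U$ iff it agrees on $U$ with some true point.

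Whenever a set $\Delta\subseteq V$ is fixed, we write $W=V\setminus\Delta$.

\begin{definition}[$\Delta$-decomposability]
A partition $\pi$ of $W$ into nonempty blocks is \emph{admissible} if $\varphi\equiv\bigwedge_{B\in\pi}\psi_B$ for some expressions $\psi_B$ with $\vars(\psi_B)\subseteq B\cup\Delta$, called \emph{components}. The DNF $\varphi$ is \emph{$\Delta$-decomposable} if some admissible partition has at least two blocks. For $\Delta\neq V$, the \emph{finest partition wrt $\Delta$} is the admissible partition that refines all admissible partitions.
\end{definition}

These are the notions of \cite{Pon18}, except that in the indecomposable case our finest partition is $\{W\}$ instead of $\{V\}$.

\begin{definition}[$\Delta$-split]
A set $X\subseteq W$ is a \emph{$\Delta$-split} if $\mix pXq$ is true for all true points $p,q$ that agree on $\Delta$.
\end{definition}

This is Fagin's multivalued dependency $\Delta\twoheadrightarrow X$ on the set of true points \cite{Fagin77}. The next lemma is known (see \cite{Fagin77} and \cite[Lemmas 1, 2]{Pon18}). We include its short proof.

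\begin{lemma}[Splits and Components]\label{Lem:Splits}
Let $\Delta\neq V$. The $\Delta$-splits form a boolean algebra of subsets of $W$. A partition $\pi$ of $W$ is admissible iff all its blocks are $\Delta$-splits, and then $\varphi\equiv\bigwedge_{B\in\pi}\varphi|_{B\cup\Delta}$. Hence the finest partition exists and consists of the minimal nonempty $\Delta$-splits.
\end{lemma}
\begin{proof}
The empty set is a split. If $p,q$ agree on $\Delta$, then $\mix p{W\setminus X}q=\mix qXp$ and $\mix p{X\cup Y}q=\mix pX{(\mix pYq)}$. So splits are closed under complement and union.

Let $\pi$ be admissible, $B\in\pi$, and let $p,q$ be true points agreeing on $\Delta$. On the variables of any one component, $\mix pBq$ agrees with $p$ or with $q$. It therefore satisfies all components, and $B$ is a split.

Conversely, let all blocks be splits. Clearly $\varphi$ implies its projections. If $w$ satisfies all of them, choose for each block $B$ a true point $p_B$ agreeing with $w$ on $B\cup\Delta$. Start with $q$ equal to one of these points, and replace $q$ by $\mix{p_B}Bq$ for each block in turn. Every step preserves truth, and the last point is $w$. \qed
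\end{proof}

\section{Critical Sets of Variables}\label{Sect:Critical}

Let $D(p,q)$ be the set of variables on which points $p$ and $q$ differ, and let $[p,q]$ be the subcube of all points that agree with them outside $D(p,q)$. We say that a set $X$ \emph{cuts} a set $e$ if both $e\cap X$ and $e\setminus X$ are nonempty.

\begin{definition}[Tied and Critical Sets]
Let $e\subseteq V$ and $|e|\geqslant 2$. The set $e$ is \emph{tied} if $\varphi$ is not $(V\setminus e)$-decomposable. It is \emph{critical} if there are true points $p,q$ with $D(p,q)=e$ such that $[p,q]$ contains at most three true points. Such a pair $(p,q)$ is a \emph{witness} for $e$.
\end{definition}

Neither notion depends on $\Delta$. For example, the true points of (\ref{Eq:Triple}), in the order $u,v,z$, are $100$, $101$ and $011$, so $(100,011)$ is a witness for $\{u,v,z\}$. Also, a pair $\{x,y\}$ is critical whenever there is a false point $w$ for which $w^x$ and $w^y$ are true.

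If $X$ cuts $D(p,q)$, then $p$, $q$, $\mix pXq$, $\mix qXp$ are four distinct points of $[p,q]$. Consequently, for a witness $(p,q)$ for $e$,
\begin{equation}\label{Eq:Four}
\text{if $X$ cuts $e$, then $\mix pXq$ or $\mix qXp$ is false.}
\end{equation}
By Lemma \ref{Lem:Splits}, applied with $\Delta=V\setminus e$, every critical set is therefore tied.

\begin{lemma}[Three-Point Criterion]\label{Lem:Three}
For $X\subseteq W$, the following are equivalent:
\begin{itemize}
\item[a.] $X$ is a $\Delta$-split;
\item[b.] $X$ cuts no tied subset of $W$;
\item[c.] $X$ cuts no critical subset of $W$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a\Rightarrow b)$: Let $e\subseteq W$. Points $p,q$ that agree outside $e$ agree on $\Delta$ and satisfy $\mix p{X\cap e}q=\mix pXq$. So $X\cap e$ is a $(V\setminus e)$-split. If $X$ cuts $e$, then $e$ is not tied, by Lemma \ref{Lem:Splits}.

$(b\Rightarrow c)$: Critical sets are tied.

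$(c\Rightarrow a)$: Suppose that $X$ is not a split. Among the pairs of true points $p,q$ that agree on $\Delta$ and have $\mix pXq$ false, choose one for which $e=D(p,q)\subseteq W$ is smallest. As $\mix pXq$ differs from both $p$ and $q$, the set $X$ cuts $e$. We show that $e$ is critical.

Let $r\in[p,q]$ be a true point other than $p$ and $q$. Then $D(p,r)$ and $D(r,q)$ are proper subsets of $e$. By minimality, the points
\[
p'=\mix pXr \qquad\text{and}\qquad q'=\mix rXq
\]
are true. They lie in $[p,q]$, and $\mix{p'}X{q'}=\mix pXq$ is false. Using minimality again, we get $D(p',q')=e$. Thus $r$ differs from $p$ throughout $e\cap X$, and from $q$ throughout $e\setminus X$. This means that $r=\mix qXp$. So $[p,q]$ has at most three true points. \qed
\end{proof}

The criterion holds for every boolean function. For a DNF, the critical sets are moreover constrained by pairs of terms.

\begin{lemma}[Critical Sets of a DNF]\label{Lem:Shape}
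Let $(p,q)$ be a witness for $e$, and let $s,t$ be terms of $\varphi$ satisfied by $p,q$, respectively. Then $s\neq t$ and $e\subseteq\vars(s)\cup\vars(t)$. If $|e|\geqslant 3$, then, up to exchanging $s$ and $t$, we have $e=\conf(s,t)\cup\{x\}$ for some $x\in\vars(t)$.
\end{lemma}
\begin{proof}
For each $x\in e\setminus\vars(s)$, the point $p^x\in[p,q]$ is true. Likewise, $q^y\in[p,q]$ is true for each $y\in e\setminus\vars(t)$. A variable $x\in e$ missing from both terms would give four distinct true points $p,q,p^x,q^x$. So $e\subseteq\vars(s)\cup\vars(t)$. Since a term satisfied by both $p$ and $q$ has no variable in $e$, it follows that $s\neq t$.

If $|e|\geqslant3$, all the points $p^x$ and $q^y$ above are distinct from each other and from $p,q$. Hence $|e\setminus\vars(s)|+|e\setminus\vars(t)|\leqslant1$, and we may assume $e\subseteq\vars(t)$. Then $\conf(s,t)=e\cap\vars(s)$, which misses at most one variable of $e$. Take for $x$ that variable, or any variable of $e$ if none is missed. \qed
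\end{proof}

\section{$\Delta$-decomposition of Arbitrary DNFs}\label{Sect:Algorithm}

A \emph{test} of a term $h$ \emph{succeeds} if $\varphi[h]$ is a tautology. Otherwise it returns a false point of $\varphi$ that satisfies $h$. Put $\lambda=\lceil\log_2 2k\rceil$.

\begin{theorem}[Computing the Finest Partition by Tautology Tests]\label{Thm:Algorithm}
For any DNF $\varphi$ and any $\Delta\subsetneq V$, the finest partition wrt $\Delta$ can be computed with at most $(m^2+2n)\lambda$ tests and $O((m^2+n)\ell\lambda)$ additional time. The corresponding components are obtained within the same bound.
\end{theorem}

As in \cite{Pon18}, the work is organized around pairs of terms. For terms $s,t$ with $\conf(s,t)\cap\Delta=\varnothing$ and for $X\subseteq W$, define
\[
h(s,X,t)=s|_{X\cup\Delta}\ \cup\ t|_{V\setminus X}.
\]
This set of literals is consistent, since its two parts overlap only on $\Delta$. If $p$ satisfies $s$, $q$ satisfies $t$, and $p,q$ agree on $\Delta$, then $\mix pXq$ satisfies $h(s,X,t)$.

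The procedure below starts from singletons and merges blocks whenever a test fails. The merging step uses the familiar fact that a prime implicate of a conjunction of variable-disjoint functions involves only one of them. Lemma \ref{Lem:Three} will show that a finished pair of terms never has to be revisited.

\medskip
{\small
\begin{algorithmic}[1]
\Procedure{MergeBlocks}{$\varphi,\Delta$}
\State $\pi\gets\{\{x\}\mid x\in W\}$
\ForAll{unordered pairs of distinct terms $s,t$ with $\conf(s,t)\cap\Delta=\varnothing$}
 \Repeat
  \State number the blocks that meet $\vars(s)\cup\vars(t)$ by $0,1,2,\ldots$
  \For{$j=1,\ldots,\lambda$}
    \State $X_j\gets$ the union of the numbered blocks whose $j$-th bit is $1$
    \State test $h(s,X_j,t)$ and $h(t,X_j,s)$
  \EndFor
  \If{one of these tests returned a false point $w$}
    \State find a minimal $C\subseteq W$ such that $w|_{C\cup\Delta}$ conflicts with all terms \label{Line:C}
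    \State merge the blocks of $\pi$ that meet $C$
  \EndIf
 \Until{all $2\lambda$ tests of this pass succeeded}
\EndFor
\State \textbf{return} $\pi$
\EndProcedure
\end{algorithmic}
}
\medskip

At most $2k$ blocks are numbered, so $\lambda$ bits distinguish their numbers. In line \ref{Line:C}, minimality is with respect to inclusion. A suitable set exists because $w$ is false, so that $W$ itself has the required property.

\begin{proof}[of Theorem \ref{Thm:Algorithm}]
\emph{No $\Delta$-split ever cuts a block.} This holds initially, and it is preserved by a merge if no split cuts $C$. Suppose that a split $X$ cuts $C$. By the minimality of $C$, there are true points $p$ and $q$ that agree with $w$ on $(C\cap X)\cup\Delta$ and on $(C\setminus X)\cup\Delta$, respectively. Then $\mix pXq$ is true and agrees with $w$ on $C\cup\Delta$. This is impossible, as $w|_{C\cup\Delta}$ conflicts with all terms.

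\smallskip
\emph{A pass with a failed test reduces the number of blocks.} By symmetry, assume that $w$ satisfies $h(s,X_j,t)$. The conflict of $w|_{C\cup\Delta}$ with $s$ must occur in $C\setminus X_j$, and its conflict with $t$ must occur in $C\cap X_j$. Since $X_j$ is a union of blocks, $C$ meets at least two blocks. In particular, the procedure terminates.

\smallskip
\emph{Every final block is a $\Delta$-split.} Let $e\subseteq W$ be critical, with witness $(p,q)$, and let $s,t$ be terms satisfied by $p,q$. They are distinct by Lemma \ref{Lem:Shape}, and they do not conflict on $\Delta$, where $p$ and $q$ agree. Consider the last pass for this pair, and suppose that $e$ meets two blocks at that time. Both are numbered, by Lemma \ref{Lem:Shape}, so some $X_j$ cuts $e$. Both tests for $X_j$ succeed, so $\mix p{X_j}q$ and $\mix q{X_j}p$ are true. This contradicts (\ref{Eq:Four}). Hence $e$ lies in one block at that time and ever after. So no final block cuts a critical subset of $W$, and Lemma \ref{Lem:Three} applies.

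\smallskip
The final blocks are thus the minimal nonempty splits, and they form the finest partition by Lemma \ref{Lem:Splits}.

There are at most $\binom m2$ passes in which all tests succeed and at most $n-1$ others, each with $2\lambda$ tests. Preparing a test takes time $O(\ell)$, and maintaining the partition takes time $O(n)$ per pass. To execute line \ref{Line:C}, start with $C=W$ and keep, for each term, the number of its literals over $C\cup\Delta$ that are false at $w$. Scan the variables of $W$ once, and remove a variable from $C$ if no counter drops to zero as a result. Counters only decrease, so the final set is minimal. With occurrence lists this takes time $O(\ell)$. Finally, the at most $n$ projections from Lemma \ref{Lem:Splits} are computed in time $O(n\ell)$. \qed
\end{proof}

\begin{corollary}[Horn DNFs and 2-DNFs]\label{Cor:Horn}
For a Horn DNF (in particular, a positive DNF) or a 2-DNF, the finest partition wrt a given $\Delta$ and its components can be computed in time $O((m^2+n)\ell\log 2k)$.
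\end{corollary}
\begin{proof}
The negation of $\varphi[h]$ is a Horn CNF or a 2-CNF. In both cases one can find a satisfying assignment, or establish that there is none, in linear time \cite{DG84,APT79}. \qed
\end{proof}

This bound is $m^3n^{O(1)}$, and the exponent of $m$ is conditionally optimal. In the $\forall\forall\exists$-OV problem one is given sets $A,B,C\subseteq\{0,1\}^d$ of size $M$, and asks whether for all $a\in A$, $b\in B$ there is $c\in C$ with $\sum_i a_ib_ic_i=0$. The \emph{$\forall\forall\exists$-OV hypothesis} \cite{BC18} states that for no $\varepsilon>0$ can this be decided in time $M^{3-\varepsilon}d^{O(1)}$. The encoding below is similar to those used for the extension of minimal hitting sets in \cite{BFLMS18}.

\begin{proposition}[Conditional Lower Bound]
Under the $\forall\forall\exists$-OV hypothesis, for no $\varepsilon>0$ is $\Delta$-decomposability of positive DNFs decidable in time $m^{3-\varepsilon}n^{O(1)}$, even when $|W|=2$.
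\end{proposition}
\begin{proof}
Take variables $x,y,z_1,\ldots,z_d$, let $W=\{x,y\}$, and put
\[
\varphi=\bigvee_{a\in A}\Big(x\bigwedge_{a_i=0}z_i\Big)\ \vee\ \bigvee_{b\in B}\Big(y\bigwedge_{b_i=0}z_i\Big)\ \vee\ \bigvee_{c\in C}\ \bigwedge_{c_i=1}z_i .
\]
This DNF has $3M$ terms. Each assignment to $\Delta$ turns it into one of the functions $0,1,x,y,x\vee y$, and $\{x\}$ is a split iff the last one never occurs. It occurs iff, for some $a\in A$ and $b\in B$, the set $\{i\mid a_ib_i=0\}$ contains the support of no $c\in C$. This says exactly that $A,B,C$ is a negative instance. \qed
\end{proof}

\section{$\Delta$-decomposition for All Sets $\Delta$}\label{Sect:All}

\begin{definition}[Decomposition Hypergraph]
A \emph{candidate} is a two-element subset of $V$, or a set $\conf(s,t)\cup\{x\}$ with at least three elements, where $s,t$ are terms of $\varphi$ and $x\in\vars(t)$. The hypergraph $H(\varphi)$ has vertex set $V$, and its edges are the tied candidates.
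\end{definition}

For a hypergraph $H$ on $V$, let $H-\Delta$ have vertex set $W$ and those edges of $H$ that are contained in $W$. Thus an edge meeting $\Delta$ is deleted entirely.

\begin{theorem}[One Hypergraph for All $\Delta$]\label{Thm:Hypergraph}
For any DNF $\varphi$, the hypergraph $H(\varphi)$ has at most $\binom n2+m\ell$ edges. For every $\Delta\subsetneq V$, the finest partition of $\varphi$ wrt $\Delta$ consists of the vertex sets of the connected components of $H(\varphi)-\Delta$. Both statements also hold for the hypergraph of all critical sets.
\end{theorem}
\begin{proof}
There are $m$ choices of $s$ and at most $\ell$ choices of $(t,x)$, which bounds the number of candidates. Every critical set is tied, and it is a candidate by Lemma \ref{Lem:Shape}. So if $H$ is either of the two hypergraphs, then all critical sets are edges of $H$, and all edges of $H$ are tied candidates. By Lemma \ref{Lem:Three}, a set $X\subseteq W$ is a $\Delta$-split iff it cuts no edge of $H-\Delta$, that is, iff it is a union of connected components. Now apply Lemma \ref{Lem:Splits}. \qed
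\end{proof}

\begin{remark}[The Positive Case]\label{Rem:Dual}
If $\varphi$ is positive, no terms conflict and $H(\varphi)$ is a graph. A pair $\{x,y\}$ is tied iff some assignment to the other variables turns $\varphi$ into $x\vee y$. By monotonicity, this holds iff $x$ and $y$ are both $0$ in some maximal false point. The zero sets of the maximal false points are the prime implicants of the dual function. So $H(\varphi)$ is the graph computed in \cite{BGH98}, and polynomial time solvability for \emph{positive} DNFs in Theorems \ref{Thm:Main} and \ref{Thm:Min} can also be derived from that work.
\end{remark}

We can now characterize the tractable classes.

\begin{theorem}[Tractability Criterion]\label{Thm:Main}
Let $\mathcal C$ be a class of DNFs closed under substitution. If one of the following problems is solvable in polynomial time for $\varphi\in\mathcal C$, then all of them are:
\begin{itemize}
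\item[a.] deciding whether $\varphi$ is a tautology;
\item[b.] deciding, given $\varphi$ and $\Delta$, whether $\varphi$ is $\Delta$-decomposable;
\item[c.] computing $H(\varphi)$;
\item[d.] computing, given $\varphi$ and $\Delta\subsetneq V$, the finest partition wrt $\Delta$ and its components.
\end{itemize}
\end{theorem}
\begin{proof}
$(a\Rightarrow b)$: If $\varphi[h]$ is not a tautology, we can extend $h$ one variable at a time, keeping this property, until we reach a false point. All DNFs examined on the way belong to $\mathcal C$. So a test takes polynomial time, and Theorem \ref{Thm:Algorithm} applies.

$(b\Rightarrow c)$: For each candidate $e$, decide whether $\varphi$ is $(V\setminus e)$-decomposable.

$(c\Rightarrow d)$: Use Theorem \ref{Thm:Hypergraph} and the projections from Lemma \ref{Lem:Splits}.

$(d\Rightarrow a)$: Assume $V\neq\varnothing$, as the other case is trivial. By Lemma \ref{Lem:Splits}, $\varphi$ is a tautology iff its finest partition wrt $\varnothing$ consists of singletons and each of the one-variable DNFs $\varphi|_{\{x\}}$ is a tautology. \qed
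\end{proof}

The main theorem of \cite{Pon18} is the tractability of problem $d$ for positive DNFs. Besides the classes of Corollary \ref{Cor:Horn}, Theorem \ref{Thm:Main} applies to renamable Horn and q-Horn DNFs, which are closed under substitution and have polynomial tautology tests (see \cite{CH11}). It also applies to orthogonal DNFs, which include full DNFs and the DNFs of decision trees. Indeed, substitution preserves orthogonality, and an orthogonal DNF is a tautology iff $\sum_t2^{-|t|}=1$. A similar hypothesis on classes of DNFs was used by Zanuttini \cite{Zan03} for abduction.

\section{Minimization of $\Delta$}\label{Sect:Min}

Let $\delta(\varphi)$ be the least size of a set $\Delta$ for which $\varphi$ is $\Delta$-decomposable, or $\infty$ if there is no such set. The problem {\sc MinDelta} asks, given $\varphi$ and an integer $b$, whether $\delta(\varphi)\leqslant b$.

For the lower bounds we combine several DNFs into one. Consider a list of DNFs over a set $N$ of at least two variables. We regard each as a function of all variables in $N$; Lemmas \ref{Lem:Splits} and \ref{Lem:Three} and their proofs remain valid under this convention. Append to the list two copies of the one-literal DNF $x$ for every $x\in N$, and call the result $g_1,\ldots,g_r$. With new variables $S=\{c_1,\ldots,c_r\}$, the \emph{selector DNF} of the list is
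\[
\Phi=\bigvee_{i}\ \bigvee_{t\text{ a term of }g_i}c_i\,t\ \ \vee\ \ \bigvee_{i<j}c_ic_j .
\]

\begin{lemma}[Selector Lemma]\label{Lem:Selector}
The DNF $\Phi$ is $\Delta$-decomposable iff $S\subseteq\Delta$ and some set $X$ with $\varnothing\neq X\subsetneq N\setminus\Delta$ is a $(\Delta\cap N)$-split of every DNF in the original list.
\end{lemma}
\begin{proof}
We first show that $\{c_i,y\}$ is critical in $\Phi$ for every variable $y\neq c_i$. If $y\in N$, choose $j\neq i$ with $g_j=y$. If $y=c_{i'}$, choose $j\notin\{i,i'\}$ among the at least four appended DNFs. In both cases, the point $w$ in which only $c_j$ equals $1$ is false, while $w^{c_i}$ and $w^y$ are true.

So if $c_i\notin\Delta$, every nonempty proper subset of $W$ cuts a critical pair contained in $W$, and $\Phi$ is not $\Delta$-decomposable. Now let $S\subseteq\Delta$. The assignments to $S$ turn $\Phi$ into precisely the functions $0,1,g_1,\ldots,g_r$. Hence $X$ is a $\Delta$-split of $\Phi$ iff it is a $(\Delta\cap N)$-split of each of these functions. For constants and single literals this holds automatically. \qed
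\end{proof}

Let $\tau(G)$ denote the size of a minimum vertex cover of a graph $G$.

\begin{lemma}[Encoding Vertex Covers]\label{Lem:Encoding}
Let $G$ be a graph with at least one vertex, and let $\psi_1,\ldots,\psi_f$, where $f\geqslant0$, be DNFs of width at most $3$. One can construct in polynomial time a DNF $\Phi$ of width at most $4$ and an integer $b_0$ such that
\[
\delta(\Phi)=b_0+\tau(G)+|\{i\mid \psi_i\text{ is not a tautology}\}|.
\]
If $f=0$, then $\Phi$ is Horn.
\end{lemma}
\begin{proof}
Let $A$ be the set of variables of the $\psi_i$. Let $U$ consist of the vertices of $G$, viewed as new variables, and of further new variables $y_1,\ldots,y_f$. With one more variable $z$, put $N=A\cup U\cup\{z\}$. Let $\Phi$ be the selector DNF of the following list:
\begin{enumerate}
\item $a\vee x$, for all $a\in A$ and $x\in N\setminus\{a\}$;
\item $u\vee u'$, for all distinct $u,u'\in U$;
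\item $u\bar v\vee\bar uvz$, for every edge $uv$ of $G$, oriented arbitrarily;
\item $\psi_i\vee y_i\vee z$, for $i=1,\ldots,f$.
\end{enumerate}
Put $b_0=|S|+|A|$. The claims about the width and the Horn property are immediate.

Suppose that $\Phi$ is $\Delta$-decomposable, and let $X$ be the common split given by Lemma \ref{Lem:Selector}. Then $S\subseteq\Delta$. By Lemma \ref{Lem:Three}, $X$ cuts no subset of $N\setminus\Delta$ that is critical for a DNF in the list. The pairs $\{a,x\}$ are critical for item 1, which forces $A\subseteq\Delta$. By item 2, $X$ does not cut $U\setminus\Delta$. Hence $z\notin\Delta$, and $X$ or its complement in $N\setminus\Delta$ equals $\{z\}$. The set $\{u,v,z\}$ is critical for item 3, so $\Delta$ contains an end of every edge of $G$. If $\psi_i$ is not a tautology, then $\{y_i,z\}$ is critical for item 4, so $y_i\in\Delta$. This proves the lower bound on $\delta(\Phi)$.

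Conversely, let $\Delta$ consist of $S$, $A$, a minimum vertex cover of $G$, and those $y_i$ for which $\psi_i$ is not a tautology. A minimum cover omits some vertex, so $\{z\}$ is a proper subset of $N\setminus\Delta$. After any assignment to $\Delta\cap N$, each DNF in items 1, 3 and 4 is equivalent to a constant or a single term. The DNFs in item 2 do not depend on $z$. So $\{z\}$ is a common split, and $\Phi$ is $\Delta$-decomposable by Lemma \ref{Lem:Selector}. \qed
\end{proof}

The use of the triples $\{u,v,z\}$ follows the idea behind the NP-hardness of strong vertex connectivity in hypergraphs \cite{DPP18}. We also need the following result \cite{SV00}: deciding whether $\tau(G)\leqslant\tau(G')$ for two given graphs is $\Theta_2^p$-complete under polynomial time many-one reductions. Here $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many queries to an NP oracle.

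\begin{theorem}[Complexity of Finding a Smallest $\Delta$]\label{Thm:Min}
\mbox{}
\begin{itemize}
\item[a.] For a positive DNF or a 2-DNF $\varphi$, one can in polynomial time find a smallest $\Delta$ such that $\varphi$ is $\Delta$-decomposable, or report that none exists.
\item[b.] For Horn DNFs, {\sc MinDelta} is NP-complete.
\item[c.] For arbitrary DNFs, {\sc MinDelta} is $\Theta_2^p$-complete.
\end{itemize}
Both hardness results hold for DNFs of width at most $4$.
\end{theorem}
\begin{proof}
$(a)$: In a positive DNF no terms conflict. In a 2-DNF, each set $\conf(s,t)\cup\{x\}\subseteq\vars(t)$ has at most two elements. In both cases $H(\varphi)$ is a graph, and it is computable in polynomial time by Theorem \ref{Thm:Main}. By Theorem \ref{Thm:Hypergraph}, the sets $\Delta$ in question are exactly its vertex cuts. If the graph is complete, there are none. Otherwise a smallest one is found by a maximum flow computation for each pair of nonadjacent vertices.

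\smallskip
$(b)$: A guessed set $\Delta$ can be verified by Corollary \ref{Cor:Horn}. Lemma \ref{Lem:Encoding} with $f=0$ is a reduction from the vertex cover problem.

\smallskip
$(c)$: For hardness, take graphs $G$ and $G'$, which we may assume to have at least one vertex each. Let $f$ be the number of vertices of $G'$. By the NP-completeness of 3-SAT, we can construct, for $i=1,\ldots,f$, a DNF $\psi_i$ of width at most $3$ that is not a tautology iff $\tau(G')<i$. Exactly $f-\tau(G')$ of these DNFs are not tautologies. By Lemma \ref{Lem:Encoding}, $\delta(\Phi)\leqslant b_0+f$ iff $\tau(G)\leqslant\tau(G')$.

For membership, observe that a witness $(p,q)$ for a set $e$ can be verified in polynomial time. After checking that $p,q$ are true and $D(p,q)=e$, substitute their common values outside $e$. If a remaining term omits two variables of $e$, then $[p,q]$ has at least four true points. Otherwise each remaining term covers at most two points of $[p,q]$, and all true points of this subcube can be listed.

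So the question whether $\varphi$ has at least $j$ critical sets is in NP for $j\leqslant\binom n2+m\ell$. By Theorem \ref{Thm:Hypergraph}, the exact number $\kappa$ of critical sets lies in this range, and binary search finds it with $O(\log\ell)$ queries. One further NP query asks whether there are $\kappa$ distinct critical sets, with witnesses, and a set $\Delta$ with $|\Delta|\leqslant b$, such that for the hypergraph $H$ on $V$ formed by these sets, $H-\Delta$ has at least two connected components. Any $\kappa$ distinct critical sets are all the critical sets. By Theorem \ref{Thm:Hypergraph}, the answer is therefore positive iff $\delta(\varphi)\leqslant b$. \qed
\end{proof}

We leave open the complexity of {\sc MinDelta} for Horn DNFs of width $3$.

\end{document}
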